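# The exact interpolation threshold of the hinge fitting problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the fitting of $n$ data points by a hinge, that is, by the maximum of two affine functions on $\mathbb R^{m-1}$. The inputs are independent Gaussian vectors and $m\to\infty$. It is proved that a hinge interpolates exactly as many points as it has parameters. With probability tending to one, $2m$ labels that are independent of the inputs and satisfy a mild spread condition can be fitted without error, in exponentially many ways. Almost no vector of $2m+1$ labels can be fitted. For $n\le 2m-2$, all label vectors can be fitted on the same inputs. For $n=2m+j$ with $1\le j=o(n)$, and independent bounded labels with bounded densities, the optimal mean squared error is $\exp(-\Theta(n/j))$. It is also proved that the convex hull of $2d$ Gaussian points in $\mathbb R^d$ has, with probability tending to one, $(1.7696\ldots)^{d+o(d)}$ pairs of vertex-disjoint facets.

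## Scope and purpose

A global method for hinge fitting may return a perfect fit even when the labels are pure noise. This work determines the sample size at which this stops happening for Gaussian inputs, and the order of the optimal error just beyond it. The results concern the existence and number of global optima. No polynomial algorithm is claimed.

*MSC:* 62J02; 90C33; 60D05

*Keywords:* Hinge functions; Interpolation threshold; Complementarity; Gaussian polytopes

## 1. Introduction

The hinge $h(a)=\max\{a^t\bar x+x_m,\ a^t\bar y+y_m\}$ is the building block of Breiman's hinging hyperplanes [1], and is also known as a maxout unit of rank two. Queiroz, Humes and Júdice [2] formulated its least-squares fitting as a program with complementarity constraints and solved it by enumeration. In six of their ten random tests the optimal value is zero, although the local method of [1,3] stops at a positive error. These six tests are precisely those with $n\le 2m$.

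This suggests a capacity theorem of the kind that Cover [4] proved for linear classifiers. Since a hinge has $2m$ parameters, it cannot fit more than $2m$ generic labels. The converse is not a matter of counting. When $n=2m$, any partition of the data into two halves determines two affine interpolants. They form a perfect hinge only if each of them passes below the other half of the data, which imposes $2m$ inequalities with no parameter left free.

Published capacity bounds for networks with real labels lose a constant factor. Bubeck et al. [5] use $4\lceil n/d\rceil$ ReLU units for $n$ points in general position in $\mathbb R^d$. Madden and Thrampoulidis [6] come within a factor of about two of the parameter count for smooth activations. Neither result applies to a single hinge. The statistical theory of max-affine regression [7] assumes that the labels are generated by the model.

The closest earlier work is geometric. Two facets of a polytope are *estranged* if they have no common vertex. Leroux and Rademacher [8] showed that the expected number of estranged pairs in the convex hull of $2d$ Gaussian points in $\mathbb R^d$ is $(1.7696\ldots)^{d+o(d)}$. Their result concerns the expectation only, and does not show that a typical polytope has even one such pair.

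This paper proves that the parameter count is attained with no loss. The proof compares the random instance with one in which a solution has been planted, and shows that the two are close in total variation. Planting is a familiar device for random constraint problems [9], and second moment arguments for projections of Gaussian samples appear in [10]. The usual obstacle is an optimization over the overlap of two solutions. Here it is removed by the free intercepts of the hinge. One solution acts on another only by shifting its intercepts from point to point, and no shift can improve on intercepts that are already optimal.

The paper is organized as follows. Section 2 states the results. An extremal problem in the plane is solved in Section 3, and the planted model is analysed in Section 4. Section 5 contains the proofs of the main theorems. Section 6 compares them with the experiments of [2], and Section 7 lists open questions.

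## 2. The Hinge Fitting problem with Gaussian inputs

Let $a_1,\ldots,a_n$ be independent standard Gaussian vectors in $\mathbb R^{m-1}$, and let $A$ be the matrix with rows $A_i=(a_i^t,1)$. By affine invariance, any other nondegenerate Gaussian law gives the same results. For $b\in\mathbb R^n$, let

$$\mathrm{OPT}(b)=\min_{x,y\in\mathbb R^m}\|\max\{Ax,Ay\}-b\|^2 .$$

The minimum is attained [2, Lemma 2]. Limits are taken as $m\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. The standard normal density and distribution function are $\phi$ and $\Phi$, and $e=(1,\ldots,1)^t$.

### 2.1. Perfect partitions

In terms of the slacks $r=b-Ax$ and $s=b-Ay$, a perfect fit means $r,s\ge0$ and $r^ts=0$.

**Definition 1.** A partition $(P,Q)$ of $\{1,\ldots,n\}$ is *balanced* if $|P|=|Q|$. A balanced partition is *perfect for $b$* if there are $r,s\in b+\operatorname{range}A$ such that

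$$r_P=0,\qquad r_Q>0,\qquad s_Q=0,\qquad s_P>0 .$$

A nonconstant vector $b$ with mean $\bar b$ is *spread* if

$$\frac1n\sum_i(b_i-\bar b)^2\ \ge\ n^{-1/2}\max_i(b_i-\bar b)^2 .$$

Distinct unordered perfect partitions give distinct hinges. For $b=0$ and $n=2(m-1)$, they are exactly the pairs of estranged facets of $\operatorname{conv}\{a_i\}$. An i.i.d. sample from a fixed nonconstant law with finite fourth moment is spread w.h.p. This includes Gaussian labels and random signs.

### 2.2. Main results

Define

$$M=\max_{|\rho|<1,\ t>0}\ 2(1-\rho^2)^{1/4}\,e^{-t^2/2}\,\Phi\Big(t\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).$$

Then $M^2\approx1.7696$ is the constant of [8, Theorem 9 and Lemma 11].

**Theorem 2.**

*(a) If $n\le2m-2$, then w.h.p. $\mathrm{OPT}(b)=0$ for every $b\in\mathbb R^n$.*

*(b) If $n=2m$ and $b$ is a fixed spread vector, then w.h.p. at least $M^{n-o(n)}$ partitions are perfect for $b$. In particular, $\mathrm{OPT}(b)=0$.*

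*(c) If $n>2m$, then for every $A$ the set $\{b:\mathrm{OPT}(b)=0\}$ has measure zero.*

Suppose, for instance, that the labels are i.i.d. and independent of the inputs, with a density and a finite fourth moment. Then the probability of a perfect fit tends to one for $n\le2m$ and equals zero for $n>2m$.

**Remark 3.** Some condition on $b$ is needed in (b). Take $b=(-1,0,\ldots,0)^t$. Both pieces of a perfect hinge would be nonzero affine functions, so each would vanish at no more than $m-1$ inputs. This forces $n\le2m-1$.

**Theorem 4.** *W.h.p. the convex hull of $2d$ independent standard Gaussian points in $\mathbb R^d$ has $M^{2d+o(d)}$ pairs of estranged facets.*

**Theorem 5.** *Let $n=2m+j$ with $1\le j=o(n)$. There is an absolute constant $c>0$ such that, for any fixed $b\in[-1,1]^n$, w.h.p.*

$$\mathrm{OPT}(b)/n\le\exp(-cn/j).$$

*If the $b_i\in[-1,1]$ are independent of each other and of $A$, with densities at most $K$, then w.h.p. also $\mathrm{OPT}(b)/n\ge\exp(-C_Kn/j)$, where $C_K$ depends only on $K$.*

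By contrast, an affine fit to $n=m+j$ points with i.i.d. labels has expected mean squared error proportional to $j/n$.

## 3. An extremal problem on the complementarity set

Each pair $(r_i,s_i)$ of a perfect fit lies in

$$\Gamma=\{u\in\mathbb R^2:\ u\ge0,\ u_1u_2=0\}.$$

Let $\lambda$ be the length measure on the two arms of $\Gamma$, and let $\phi_S$ be the centred Gaussian density with $2\times2$ covariance matrix $S$. For $v\in\mathbb R^2$, set

$$g_1(S,v)=\int_0^\infty\phi_S((0,\omega)-v)\,d\omega,\qquad g_2(S,v)=\int_0^\infty\phi_S((\omega,0)-v)\,d\omega .$$

With $\kappa=(S_{11}/S_{22})^{1/4}$, define

$$\psi_1=\sqrt{2\pi}\,(\det S)^{1/4}\kappa\, g_1,\qquad \psi_2=\sqrt{2\pi}\,(\det S)^{1/4}\kappa^{-1}g_2,\qquad \Psi=\psi_1+\psi_2 .$$

These three functions are unchanged when the two coordinates are rescaled by positive factors. Suppose that $S$ has unit diagonal and off-diagonal entry $\rho$, and put

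$$\nu=\sqrt{1-\rho^2},\qquad \tau_1=\frac{v_1-\rho v_2}{\nu},\qquad \tau_2=\frac{v_2-\rho v_1}{\nu}.$$

Then

$$\psi_1=\nu^{1/2}e^{-v_1^2/2}\Phi(\tau_2),\qquad \psi_2=\nu^{1/2}e^{-v_2^2/2}\Phi(\tau_1). \tag{1}$$

In particular, $\psi_1,\psi_2\le1$.

**Lemma 6.** *The maximum of $\Psi$ is $M$, and $M>1$. It is attained at some $(S_*,v_*)$, where $S_*$ has unit diagonal and $v_*=(t_*,t_*)$ with $t_*>0$. For every $\eta>0$ there is $c>0$ such that, for every $S$ with unit diagonal, the set $\{v:\Psi(S,v)>M-c\}$ has diameter less than $\eta$.*

**Proof.** For $\rho=0$ and $v=(t,t)$, the value $2e^{-t^2/2}\Phi(t)$ exceeds one when $t>0$ is small. By (1), $\Psi\le2\nu^{1/2}$ and $\Psi\le1+e^{-|v|^2/4}$. Hence the superlevel sets in $(\rho,v)$ at levels above one are compact, and the maximum is attained.

Fix $\rho$, and write $F=\Phi/\phi$. Since $v_1^2+\tau_2^2=v_2^2+\tau_1^2$, the equations $\nabla_v\Psi=0$ reduce to

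$$v_1F(\tau_2)=v_2F(\tau_1)=\frac{1-\rho}{\nu}. \tag{2}$$

Substitution gives

$$\tau_1+\frac1{F(\tau_1)}=\frac{v_1+v_2}{\nu}=\tau_2+\frac1{F(\tau_2)} .$$

The function $\tau+1/F(\tau)$ is the mean of $N(\tau,1)$ conditioned to be positive, so it is strictly increasing. Therefore $\tau_1=\tau_2$, and so $v_1=v_2=t$. Eq. (2) becomes

$$tF\big((1-\rho)t/\nu\big)=(1-\rho)/\nu .$$

Since $F$ is positive and increasing, this has exactly one solution, which is positive. Thus for each $\rho$ there is a unique critical point in $v$, and the maximum is $M$.

If the last assertion failed, compactness would give two distinct maximizers with the same $\rho$. This contradicts uniqueness. □

Let $\mu$ be the probability measure on $\Gamma$ whose density with respect to $\lambda$ is proportional to $\phi_{S_*}(u-v_*)$. By symmetry, each arm has mass $1/2$.

**Lemma 7.** *The measure $\mu$ has mean $v_*$ and covariance $\Sigma=S_*/2$. Its entropy with respect to $\lambda$ is*

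$$h=\log M+\tfrac12\log(2\pi)+\tfrac14\log\det S_*+\tfrac12 . \tag{3}$$

**Proof.** One has $2\sqrt{\psi_1\psi_2}\le\Psi\le M$, with equality at $(S_*,v_*)$. Hence this point is stationary, over all positive definite $S$ and all $v$, for

$$\tfrac14\log\det S+\tfrac12(\log g_1+\log g_2).$$

Differentiation in $v$ gives the mean. Differentiation in $S$ gives

$$\tfrac14S_*^{-1}-\tfrac12S_*^{-1}+\tfrac12S_*^{-1}\Sigma S_*^{-1}=0,$$

so $\Sigma=S_*/2$. The normalizing constant of $\mu$ is $g_*=M(2\pi)^{-1/2}(\det S_*)^{-1/4}$, and

$$h=\log g_*+\log(2\pi)+\tfrac12\log\det S_*+\tfrac12\operatorname{tr}(S_*^{-1}\Sigma).$$

This is (3). □

## 4. The planted model

In this section $n$ is even, $j=n-2m\ge-2$ and $j=o(n)$. Put $d=m-1$ and $q=n-m$. Matrix norms are Frobenius norms. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Pi$ be the orthogonal projection onto $e^\perp$. For a given $b$, the optimal value and the perfect partitions depend on $A$ only through $L=\Pi(\operatorname{range}A)$. This is a uniformly distributed $d$-dimensional subspace of $e^\perp$.

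Fix $b\in[-1,1]^n$ and parameters $\beta\ge0$ and $\varepsilon>0$, both tending to zero. Make the following choices.

1. Choose a balanced partition $(P,Q)$ uniformly.
2. Choose $u_1,\ldots,u_n$ independently from $\mu$, conditioned on $u_{i1}=0$ for $i\in P$ and on $u_{i2}=0$ for $i\in Q$.
3. Choose independent standard Gaussian vectors $\gamma_i\in\mathbb R^2$.

With $w_i=1+\beta b_i/t_*$, set

$$z_i=w_iu_i-\beta b_i(1,1)^t+\varepsilon\gamma_i=v_*+w_i(u_i-v_*)+\varepsilon\gamma_i . \tag{4}$$

Let $Z=[Z_1,Z_2]$ be the matrix with rows $z_i^t$, and let $G$ be an independent $n\times(m-3)$ standard Gaussian matrix. The planted instance is

$$A^\sharp=[e,Z_1,Z_2,G],\qquad L^\sharp=\Pi(\operatorname{range}A^\sharp).$$

Given $Z$, the subspace $L^\sharp$ is uniform among those that contain the plane spanned by $\Pi Z$.

**Theorem 8.** *There is an absolute constant $c_0>0$ such that, if $(j+12)\log(1/\varepsilon)\le c_0n$, then the total variation distance between the laws of $L^\sharp$ and $L$ tends to zero.*

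The rest of this section proves the theorem.

### 4.1. The second moment

By the law of large numbers, there is an event $\mathcal T$ of probability $1-o(1)$ on which the following hold.

1. The empirical mean $\bar z$ and covariance $\hat\Sigma$ of the $z_i$ are within $o(1)$ of $v_*$ and $\Sigma$.
2. The empirical law of the $z_i$ is within $o(1)$ of $\mu$ in the Prokhorov metric.
3. One has $\sum_i|z_i|^3\le Cn$ and $\max_i|z_i|\le n^{1/4}$.
4. The joint density of $(w_iu_i)_{i\le n}$ with respect to $\lambda^n$, at the sampled point, is at most $e^{-nh+o(n)}$.

For item 4, note that the $u_i$ are an i.i.d. sample from $\mu$ conditioned on an event of probability of order $n^{-1/2}$. Also, $\prod_iw_i=e^{o(n)}$.

Put $\hat z_i=\hat\Sigma^{-1/2}(z_i-\bar z)$. Primes denote an independent copy of the construction. The *overlap* of the two copies is

$$R=\frac1n\sum_i\hat z_i\,(\hat z_i')^t,\qquad\text{and}\qquad \Delta=\det(I-RR^t).$$

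The singular values of $R$ are the cosines of the principal angles between the two planted planes.

**Lemma 9.** *Let $\mathcal E$ be an event of positive probability, determined by the partition, the $u_i$ and the $\gamma_i$. The measure $\Pr(L^\sharp\in\cdot\,,\ \mathcal E)$ has a density $D_{\mathcal E}$ with respect to the law of $L$, and*

$$\mathbb E\,D_{\mathcal E}(L)^2=\big(\tfrac14+o(1)\big)\,\mathbb E\big[\Delta^{-q/2};\ \mathcal E\cap\mathcal E'\big],$$

*where the $o(1)$ does not depend on $\mathcal E$.*

**Proof.** Because of the noise in (4), the law of the planted plane restricted to $\mathcal E$ has a density $f$ with respect to the uniform law on planes in $e^\perp$. If $H,H'$ are independent uniform planes in $L$, then

$$D_{\mathcal E}(L)=\mathbb E[f(H)\mid L],\qquad \mathbb ED_{\mathcal E}^2=\mathbb E\,f(H)f(H').$$

The $2\times2$ corner $R$ of a Haar orthogonal matrix of order $p$ has density $k_p\det(I-RR^t)^{(p-5)/2}$, where $k_p\sim(p/2\pi)^2$ [11]. The law of $(H,H')$ is rotation invariant, and so is the law of two independent uniform planes in $e^\perp$. Their likelihood ratio is therefore that of the principal angles, namely $(k_d/k_{n-1})\Delta^{-q/2}$. Finally, $d/n\to1/2$. □

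By Lemma 9 and the Cauchy–Schwarz inequality, Theorem 8 follows from

$$\limsup\ \mathbb E\big[\Delta^{-q/2};\ \mathcal T'\ \big|\ Z\big]\le4, \tag{5}$$

uniformly over first copies in $\mathcal T$. Such a first copy is fixed from now on.

### 4.2. Small overlaps

**Lemma 10.** *There is an absolute constant $\delta>0$ such that*

$$\limsup\ \mathbb E\big[\Delta^{-q/2};\ \mathcal T',\ \|R\|\le\delta\big]\le4 .$$

**Proof.** Let $\xi_i=\Sigma^{-1/2}(z_i'-v_*)$ and $R_0=n^{-1}\sum_i\hat z_i\xi_i^t$. Since $\sum_i\hat z_i=0$, one has $R=R_0(I+o(1))$ on $\mathcal T'$.

For a $2\times2$ matrix $\Theta$, put $\theta_i=\Theta^t\hat z_i$. Then

$$\sum_i|\theta_i|^2=n\|\Theta\|^2,\qquad \sum_i|\theta_i|^3\le Cn\|\Theta\|^3 .$$

Suppose first that the $u_i'$ are i.i.d. from $\mu$. By (4) and Lemma 7, the $\xi_i$ are then independent, centred and uniformly sub-Gaussian, with covariance $I+o(1)$. Hence

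$$\log\mathbb Ee^{\theta_i^t\xi_i}\le(\tfrac12+o(1))|\theta_i|^2+C|\theta_i|^3 .$$

Conditioning on $|P'|=n/2$ gives

$$\mathbb Ee^{n\langle\Theta,R_0\rangle}\le\chi(\Theta)\exp\Big((\tfrac12+o(1))\,n\|\Theta\|^2+Cn\|\Theta\|^3\Big). \tag{6}$$

Here $\chi(\Theta)$ is the ratio between the probabilities of $|P'|=n/2$ under the exponentially tilted and the original product laws.

A sum of independent Bernoulli variables with variance $V$ takes any value with probability at most $(2\pi V)^{-1/2}+C/V$ [12]. If $\|\Theta\|\le1$, at least half of the $\theta_i$ satisfy $|\theta_i|\le2$. The tilted variance of $|P'|$ is then at least $cn$, and so $\chi\le C$. If $\|\Theta\|=O(n^{-1/2})$, all $\theta_i$ tend to zero. The variance is then $(1+o(1))n/4$, and so $\chi\le1+o(1)$.

Fix $\alpha\in(1/2,3/5]$, and let $N$ be an independent standard Gaussian $2\times2$ matrix. Completing the square shows that, whenever $\|R_0\|\le2\delta$,

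$$e^{\alpha n\|R_0\|^2/2}\le(1+o(1))\ \mathbb E_N\Big[e^{\sqrt{\alpha n}\,\langle N,R_0\rangle};\ \|N\|\le3\delta\sqrt n\Big].$$

Take expectations and apply (6) with $\Theta=\sqrt{\alpha/n}\,N$. If $\delta$ is a small absolute constant, the integrand is at most $Ce^{0.4\|N\|^2}$. Dominated convergence gives

$$\limsup\ \mathbb E\big[e^{\alpha n\|R_0\|^2/2};\ \|R_0\|\le2\delta\big]\le\mathbb Ee^{\alpha\|N\|^2/2}=(1-\alpha)^{-2}. \tag{7}$$

Recall that $q/n\to1/2$. On $\mathcal T'\cap\{\|R\|\le\delta\}$ one therefore has $\Delta^{-q/2}\le e^{0.55\,n\|R_0\|^2/2}$, for small $\delta$ and large $n$. By (7) with $\alpha=3/5$, the region $\|R_0\|>n^{-1/4}$ contributes $O(e^{-c\sqrt n})$.

In the remaining region, $\Delta^{-q/2}\le e^{\alpha n\|R_0\|^2/2}$ for every fixed $\alpha>1/2$ and large $n$. Apply (7) and let $\alpha$ decrease to $1/2$. □

### 4.3. Large overlaps

**Lemma 11.** *There is an absolute constant $c_0>0$ such that*

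$$\mathbb E\big[\Delta^{-q/2};\ \mathcal T',\ \|R\|>\delta\big]\le\varepsilon^{-(j+12)}\,e^{-2c_0n+o(n)}. \tag{8}$$

*Moreover,*

$$\mathbb E\big[\Delta^{-q/2};\ \mathcal T',\ P'=P\big]\le\varepsilon^{-(j+12)}\,M^{-n+o(n)}. \tag{9}$$

**Proof.** *Step 1: an integral representation.* Let $U$ be the $n\times3$ matrix with rows $U_i=(1,\hat z_i^t)$, so that $U^tU=nI$. Regress $Z'$ on $U$, and set

$$\hat B=U^tZ'/n,\qquad W=(Z'-U\hat B)^t(Z'-U\hat B).$$

Then $\Delta=\det W/(n^2\det\hat\Sigma')$, and the lower $2\times2$ block of $\hat B$ is $R(\hat\Sigma')^{1/2}$.

Integrate first over $3\times2$ matrices $B$, and then over positive definite $S$. The normalization of the inverse Wishart law [13] gives

$$\iint(\det S)^{(m-6)/2}\prod_i\phi_S(z_i'-B^tU_i^t)\,dB\,dS=(2\pi)^{-n}\Big(\frac{2\pi}n\Big)^3\,2^q\,\Gamma_2(q/2)\,(\det W)^{-q/2}, \tag{10}$$

where $\Gamma_2$ is the bivariate gamma function. By Stirling's formula, $2^q\Gamma_2(q/2)=(q/e)^qe^{o(n)}$.

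Under the normalized integrand, $S$ is inverse Wishart with scale $W$ and $q$ degrees of freedom. Given $S$, the rows of $B-\hat B$ are independent $N(0,S/n)$ vectors. On $\mathcal T'$ one has $W\preceq CnI$ and $\|\hat B\|\le C$. So, if also $\|R\|>\delta$, at least half of the integral comes from the bounded set

$$\Omega=\{(B,S):\ S\preceq C_1I,\ \ \|B\|\le C_1,\ \ \|\text{lower block of }B\|\ge c_1\},$$

for suitable absolute constants $c_1,C_1$.

On $\mathcal T'$ one also has $\det\hat\Sigma'=\frac14\det S_*+o(1)$. Together with (10) and $q=n/2+o(n)$, this gives

$$\Delta^{-q/2}\le e^{o(n)}\Big(2\pi e^{1/2}(\det S_*)^{1/4}\Big)^n\iint_\Omega(\det S)^{(m-6)/2}\prod_i\phi_S(z_i'-B^tU_i^t)\,dB\,dS. \tag{11}$$

*Step 2: averaging over the second copy.* In the expectation of the right side of (11), retain only item 4 of $\mathcal T'$. Averaging over the noise replaces $S$ by $\tilde S=S+\varepsilon^2I$ in the Gaussian densities, and $\det S\le\det\tilde S$. Put

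$$v_i=B^tU_i^t+\beta b_i(1,1)^t .$$

By item 4, the expectation of the product in (11) is at most

$$e^{-nh+o(n)}\sum_{(P',Q')}\ \prod_{i\in P'}g_1(\tilde S,v_i)\prod_{i\in Q'}g_2(\tilde S,v_i),$$

where the sum is over balanced partitions. Since $|P'|=|Q'|$, the factors $\kappa$ and $\kappa^{-1}$ in the definition of $\psi_1,\psi_2$ cancel. The sum therefore equals

$$(2\pi)^{-n/2}(\det\tilde S)^{-n/4}\sum_{(P',Q')}\ \prod_{i\in P'}\psi_1(\tilde S,v_i)\prod_{i\in Q'}\psi_2(\tilde S,v_i). \tag{12}$$

The total power of $\det\tilde S$ is

$$\frac{m-6}2-\frac n4=-\frac{j+12}4,$$

and $\det\tilde S\ge\varepsilon^4$. By (3), the remaining constants multiply to $M^{-n+o(n)}$. Extending the sum in (12) to all partitions gives

$$\mathbb E\big[\Delta^{-q/2};\ \mathcal T',\ \|R\|>\delta\big]\le e^{o(n)}\,\varepsilon^{-(j+12)}\sup_{(B,S)\in\Omega}\ \prod_i\frac{\Psi(\tilde S,v_i)}M . \tag{13}$$

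Every factor in this product is at most one.

*Step 3: a fixed proportion of the factors is smaller than one.* Let $(B,S)\in\Omega$. For some coordinate $l\in\{1,2\}$, the number $v_{il}$ is, up to $O(\beta)$, an affine function of $z_i$ whose gradient has norm between two positive constants.

Under $\mu$, a nonconstant affine function has no atom of mass greater than $1/2$. By compactness, there is $\eta>0$ such that all the functions in question fall in any given interval of length $2\eta$ with probability at most $3/5$. By item 2 of $\mathcal T$, no interval of length $\eta$ contains more than $2n/3$ of the numbers $v_{il}$, once $n$ is large.

Now rescale $\tilde S$ to unit diagonal. Since $\tilde S_{ll}\le C_1+1$, Lemma 6 shows that at least $n/3$ of the values $\Psi(\tilde S,v_i)$ are at most $M-c$. With (13), this proves (8).

For (9), repeat Steps 1 and 2 without the condition on the lower block of $B$. The sum in (12) then has the single term $P'=P$, which is at most one by (1). □

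Lemmas 10 and 11 imply (5). This completes the proof of Theorem 8. □

## 5. From planted solutions to global optima

The noise in (4) makes the second moment finite, but the planted fit is only approximate. When $n\le2m$ and the noise is small, it can be corrected to an exact fit.

### 5.1. Removal of the noise

The following standard estimate is needed. Suppose that a square matrix $Y$ of order at most $n$ has independent entries with uniformly bounded densities. Then w.h.p.

$$\|Y^{-1}\|\le n^3 . \tag{14}$$

Indeed, a unit normal to all columns but one has a coordinate of modulus at least $n^{-1/2}$. So the remaining column lies within $n^{-2}$ of their span with probability $O(n^{-3/2})$. A union bound gives (14), since the reciprocals of these distances are the norms of the rows of $Y^{-1}$.

**Lemma 12.** *Let $\varepsilon=n^{-40}$. In each of the following cases, the planted partition is w.h.p. perfect for $b$ in the instance $A^\sharp$:*

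*(i) $n=2m$, $\beta=n^{-20}$, and $b$ is spread, with $\bar b=0$ and $\max_i|b_i|=1$;*

*(ii) $n=2m-2$, $\beta=0$ and $b=0$.*

**Proof.** By symmetry it suffices to construct $r$. Let $r^0$ and $\gamma$ be the vectors with entries $w_iu_{i1}$ and $\gamma_{i1}$. Then $r_P^0=0$. W.h.p. $r^0_i\ge n^{-2}$ for all $i\in Q$, and all entries of $Z$, $G$ and $\gamma$ are $O(\log n)$.

*Case (i).* By (4),

$$b+Z_1/\beta=r^0/\beta+\beta\gamma .$$

Let $X=[e,\,-Z_1/\beta,\,Z_2,\,G]$. Its restriction $X_P$ to the rows in $P$ is square, and its second column is $b_P-\beta\gamma_P$.

Since $b$ is spread, at least $(\sqrt n-1)/4$ labels are at distance at least $n^{-1/2}$ from a median. At least half of those lie on the same side of it. Hence w.h.p. $P$ contains indices $i,i'$ with $|b_i-b_{i'}|\ge n^{-1/2}$.

The block of $X_P$ formed by these two rows and the first two columns has an inverse of norm $O(n^{1/2})$. Condition on the partition, on these rows and on these columns of $X_P$. The Schur complement of the block then has independent entries with bounded densities. By (14) and block inversion, $\|X_P^{-1}\|\le n^7$ w.h.p.

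Let $p$ solve $X_Pp=\beta\gamma_P$, so that $|p|\le\beta n^8$, and put

$$r=b+Z_1/\beta-Xp\ \in\ b+\operatorname{range}A^\sharp .$$

Then $r_P=0$. The rows of $X$ have norm at most $n/\beta$, so for $i\in Q$,

$$r_i\ge n^{18}-1-n^9>0 .$$

*Case (ii).* Now $Z_1=r^0+\varepsilon\gamma$. Take $X=[e,Z_2,G]$. Again $X_P$ is square, and the same argument with a $1\times1$ block gives $\|X_P^{-1}\|\le n^7$ w.h.p. Solve $X_Pp=\varepsilon\gamma_P$ and put $r=Z_1-Xp$. Then $r_P=0$, and $r_i\ge n^{-2}-\varepsilon n^{10}>0$ for $i\in Q$. □

### 5.2. The number of perfect partitions

**Proposition 13.** *In both cases of Lemma 12, the Gaussian instance $A$ has w.h.p. at least $M^{n-o(n)}$ perfect partitions.*

**Proof.** For each balanced partition $\pi$, let $D_\pi$ be the density of Lemma 9 for the event that $\mathcal T$ holds and $\pi$ is the planted partition. Then $D=\sum_\pi D_\pi$ equals $D_{\mathcal T}$. By (5), $D\to1$ in mean square.

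Let $\mathcal P(L)$ be the set of perfect partitions, and put

$$D^+=\sum_{\pi\in\mathcal P(L)}D_\pi .$$

Lemma 12 gives $\mathbb ED^+\to1$. Since $0\le D^+\le D$, it follows that $D^+\to1$ in probability.

By Lemma 9 and (9), $\mathbb E\sum_\pi D_\pi^2\le M^{-n+o(n)}$. By Markov's inequality, a bound of the same form holds w.h.p. for $\sum_\pi D_\pi^2$ itself. The Cauchy–Schwarz inequality now gives

$$|\mathcal P(L)|\ \ge\ \frac{(D^+)^2}{\sum_\pi D_\pi^2}\ \ge\ M^{n-o(n)}. \qquad\square$$

### 5.3. Proofs of the main results

**Proof of Theorem 2.** Perfect partitions are unchanged when $b$ is shifted by a multiple of $e$ or multiplied by a positive number. So (b) follows from case (i) of Proposition 13.

For (a), it suffices to take $n=2m-2$. By case (ii), w.h.p. some partition $(P,Q)$ is perfect for the zero vector, with slacks $r,s\in\operatorname{range}A$. Given any $b$, general position provides $x_0,y_0$ with $A_Px_0=b_P$ and $A_Qy_0=b_Q$. For large $T$, the slacks

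$$b-Ax_0+Tr,\qquad b-Ay_0+Ts$$

show that $(P,Q)$ is perfect for $b$.

For (c), every vector $\max\{Ax,Ay\}$ lies in one of $2^n$ subspaces of dimension at most $2m$, one for each partition. □

**Proof of Theorem 4.** The lower bound is case (ii) of Proposition 13. By [8, Theorem 9], the expected number of estranged pairs is $M^{2d+o(d)}$. Markov's inequality gives the upper bound. □

**Proof of Theorem 5.** Adding a data point cannot decrease the optimal value, so $n$ may be assumed even for the upper bound. Take

$$\varepsilon=\exp\big(-c_0n/(j+12)\big),\qquad \beta=\sqrt\varepsilon .$$

Both tend to zero, and Theorem 8 applies. In the planted instance choose $x,y$ with $A^\sharp x=-Z_1/\beta$ and $A^\sharp y=-Z_2/\beta$. By (4), the slacks at point $i$ are

$$(r_i,s_i)^t=w_iu_i/\beta+\beta\gamma_i .$$

Since $w_iu_i\in\Gamma$, the error $|\min\{r_i,s_i\}|$ is at most $\beta|\gamma_i|$. Hence $\mathrm{OPT}(b)\le3n\varepsilon$ w.h.p. This event depends only on $L^\sharp$, so it also holds w.h.p. for $L$. The upper bound follows because $n/j\to\infty$.

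For the lower bound, fix $A$ and a subspace $H$ of dimension $2m$. The points of $[-1,1]^n$ within distance $t\sqrt n$ of $H$ lie in a product of two balls: one of radius $\sqrt n$ in $H$, and one of radius $t\sqrt n$ in $H^\perp$. A $k$-dimensional ball of radius $\sqrt n$ has volume at most $e^{n/2}(2\pi)^{k/2}$. A union bound over the $2^n$ subspaces used in Theorem 2(c) gives

$$\Pr\big(\mathrm{OPT}(b)\le t^2n\big)\le\big(2eK\sqrt{2\pi}\big)^n\,t^j .$$

It remains to take $t^2=\exp(-C_Kn/j)$ with $C_K$ large. □

## 6. Comparison with computational experience

Table 1 lists the euclidean errors reported in [2].

**Table 1.** Results of [2], arranged by the excess $n-2m$.

| Test | $m$ | $n$ | $n-2m$ | Best value found |
|---|---|---|---|---|
| 1 | 5 | 30 | 20 | 1.2023 |
| 2 | 10 | 35 | 15 | 0.5306 |
| 3 | 15 | 40 | 10 | 0.1256 |
| 4 | 20 | 45 | 5 | 0.0166 |
| 5 | 25 | 50 | 0 | 0 |
| 6–10 | 30–50 | 55–75 | $<0$ | 0 |

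The enumeration was interrupted in tests 3 and 4, and [2] does not specify the distribution of the data. The comparison is therefore only indicative. The error vanishes at the value of $n$ given by Theorem 2, and it falls quickly as this value is approached, as in Theorem 5.

Theorem 2(b) also bounds the effort needed at the threshold. For Gaussian inputs and spread labels with $n=2m$, one may draw balanced partitions at random and solve two linear systems for each. W.h.p. a global optimum is found within $(2/M)^{n+o(n)}$ trials, where $2/M\approx1.503$. This is an exponentially small fraction of the $2^{n-2}$ separable partitions.

## 7. Conclusion and future work

For Gaussian inputs in high dimension, a hinge has been shown to interpolate exactly as many generic random labels as it has parameters. At the threshold there are exponentially many perfect fits, and just beyond it the optimal error is exponentially small in $n/(n-2m)$.

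Several questions remain open. The extension suggested in [2], to the maximum of $k$ affine functions, would have the natural threshold $km$. The method used here would require an analogue of Lemma 6, stating that the extremal Gaussian gives equal mass to all $k$ facets of an orthant. This has not been proved for $k\ge3$. Non-Gaussian inputs, the exact constant in Theorem 5 and the simultaneous fitting of all labels at $n=2m-1$ are also left open. Finally, it is not known how close to $2m$ a polynomial algorithm can come.
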